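\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\chow}{\mathrm{Chow}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Dimension-Free Robust Chow Theorem for Degree-$d$ PTFs\\
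under I.I.D.\ and High-Temperature Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas and Kane proved that, under the uniform distribution on $\bits^n$, a bounded function whose degree-$d$ Chow parameters are close to those of a degree-$d$ polynomial threshold function (PTF) must be close to that PTF. The precision required does not depend on $n$. We strengthen their theorem in three ways, for every $d$.

First, we show that it holds when the coordinates are i.i.d.\ from \emph{any} law on $\R$ with a finite moment of order $2d$. It also holds for a broad class of dependent distributions, including all zero-field Ising models whose interaction matrix has spectral width at most $\beta<1$. Second, on the uniform cube it is enough to know the mean and the Chow parameters of the monomials that occur in the defining polynomial. Third, the theorem extends from PTFs to all bounded functions: approximate agreement of Chow parameters can be made exact by a small change in $L^1$.

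The assumptions on the distribution cannot be discarded. Already for halfspaces, the theorem fails at every spectral width $\beta>1$, and independent bits of bias $\alpha$ require precision $2^{-\Omega(1/\alpha)}$.

Our proof rests on a new structural result. On any set, a low-degree polynomial coincides with one whose global norm is controlled by its typical size on that set, apart from an exceptional subset whose measure is far smaller than the reciprocal of the loss in norm.
\end{abstract}

\section{Introduction}

We study the distributions under which a polynomial threshold function is robustly determined by its low-degree moments, at a precision independent of the dimension. We first recall the question and what is known about it.

\subsection{Background}

A \emph{degree-$d$ polynomial threshold function} (PTF) is a function $f=\sign(p)$ with $p$ a real polynomial of degree at most $d$. We take $\sign(0)=1$. Given a distribution $\mu$ on the inputs, the \emph{degree-$d$ Chow parameters} of $f$ are its correlations with the monomials of degree at most $d$. Two functions can then be compared by
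\[
\dist(f,g)=\E_\mu|f-g| \qquad\text{or by}\qquad
\chow_d(f,g)=\sup\big\{\E_\mu[(f-g)q] : \deg q\le d,\ \E_\mu[q^2]\le 1\big\}.
\]
On the uniform cube, $\chow_d$ is the Euclidean distance between the vectors of Fourier coefficients of degree at most $d$.

Chow~\cite{Chow} and Bruck~\cite{Bruck} showed that no other $[-1,1]$-valued function has the same degree-$d$ Chow parameters as a degree-$d$ PTF. Their argument works under any distribution. In learning and reconstruction problems the parameters are known only approximately, so a robust statement is needed. Diakonikolas and Kane obtained one for the uniform cube.

\medskip
\noindent\textbf{Robust Chow Theorem~\cite{DK}.} For all $\eps>0$ and $d$ there is $\kappa>0$ with the following property. Under the uniform distribution on $\bits^n$, for any $n$, if $f$ is a degree-$d$ PTF, $g$ is $[-1,1]$-valued and $\chow_d(f,g)\le\kappa$, then $\dist(f,g)\le\eps$.
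\medskip

Such a statement is easy when all normalized degree-$d$ polynomials are uniformly anti-concentrated, as in Gaussian space. The difficulty comes from atoms, which allow $p$ to be extremely small on a set of constant measure. They are present for biased bits, Poisson counts, mixtures of a point mass and a density, and spin systems. We ask for which of these distributions robustness survives.

\subsection{Our Results}

We use a notion of polynomial that covers real coordinates and finite alphabets at once.

\begin{definition}
A \emph{base} is a standard probability space $(\Omega,\nu)$ together with \emph{features} $\phi=(\phi_1,\dots,\phi_m)$ such that $1,\phi_1,\dots,\phi_m$ are linearly independent elements of $L^2(\nu)$. For $U\subseteq[n]$ and $a:U\to[m]$, the \emph{monomial} $\chi_a$ on $\Omega^n$ is $\prod_{i\in U}\phi_{a(i)}(x_i)$. Its \emph{scope} is $U(a)=U$ and its \emph{order} is $|a|=|U|$. A family $\F$ of monomials is \emph{closed} if deleting a factor from a member always gives a member. Given a distribution $\mu$ on $\Omega^n$, we put
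\[
\chow_\F(f,g)=\sup\big\{\E_\mu[(f-g)q] : q\in\mathrm{span}(\F),\ \E_\mu[q^2]\le1\big\}.
\]
\end{definition}

The cube is the base $\Omega=\bits$ with $\nu$ uniform and $\phi(x)=x$. We write $\mu_S$ for the marginal of $\mu$ on the coordinates in $S$, and $x_{-i}$ for $x$ with coordinate $i$ removed.

\begin{definition}
Let $K\ge1$. A distribution $\mu$ on $\Omega^n$ is \emph{$K$-tame} if:
\begin{itemize}
\item[(T1)] $\Var_\mu[F]\le K\sum_i\E_\mu\big[(F-\E_\mu[F\mid x_{-i}])^2\big]$ for all $F\in L^2(\mu)$.
\item[(T2)] $\mu\le K\,(\nu\otimes\mu_{[n]\setminus\{i\}})$ for every $i$, where $\nu$ is placed on coordinate $i$.
\item[(T3)] $\mu=\E_\theta[\mu^\theta_1\otimes\dots\otimes\mu^\theta_n]$ is a mixture of product distributions, with $\mu_i^\theta\ge e^{-y_i(\theta)}\nu$ for some $y_i(\theta)\ge0$ satisfying $\E_\theta[y_i(\theta)]\le K$ for every $i$.
\end{itemize}
\end{definition}

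Condition (T1) is the Poincar\'e inequality for the Glauber dynamics. Condition (T2) is automatic, with $K=|\Omega|$, when $\nu$ is uniform on a finite set. Condition (T3) says that a coordinate is rarely close to frozen. The distribution $\nu^n$ is always $1$-tame.

\begin{theorem}[Main Result]\label{thm:main}
For every base, $d\ge1$, $K\ge1$ and $\eps>0$ there is $\kappa>0$ such that the following holds for all $n$. Let $\F$ be a family of monomials of order at most $d$ with $1\in\F$. Suppose that either
\begin{itemize}
\item[(I)] $\mu$ is $K$-tame and $\F$ is closed, or
\item[(II)] $\mu=\nu^n$ and the features have mean zero.
\end{itemize}
If $f=\sign(p)$ with $p\in\mathrm{span}(\F)$, and $g:\Omega^n\to[-1,1]$ satisfies $\chow_\F(f,g)\le\kappa$, then $\dist(f,g)\le\eps$.

If $\Omega$ is finite and the features are integer-valued, one can take $1/\kappa\le A_{d+2}(\lceil1/\eps\rceil+c)$. Here $c$ depends only on the base, $d$ and $K$, while $A_0(x)=2^x$ and $A_{k+1}(x)$ is the $x$-th iterate of $A_k$ applied to $x$.
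\end{theorem}

The theorem of~\cite{DK} is the case of the uniform cube with $\F$ consisting of all monomials of degree at most $d$. Their bound also lies at level $d+O(1)$ of the Ackermann hierarchy. We do not claim a better rate in that case. The gain is in the hypotheses, as the following instances show. On a finite alphabet, a degree-$d$ polynomial means a sum of functions of at most $d$ coordinates each.

\begin{corollary}\label{cor:examples}
Let $f=\sign(p)$ be a degree-$d$ PTF and let $g$ be $[-1,1]$-valued. In each case below there is $\kappa>0$, depending only on $\eps$, $d$ and the parameters in parentheses, such that $\chow_d(f,g)\le\kappa$ implies $\dist(f,g)\le\eps$.
\begin{itemize}
\item[(a)] $\mu=\nu^n$, where $\nu$ is any law on $\R$ with a finite moment of order $2d$. \ $(\nu)$
\item[(b)] $\mu$ is a product distribution over a finite alphabet $\Omega$, and each marginal gives each letter probability at least $\alpha$. \ $(|\Omega|,\alpha)$
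\item[(c)] $\mu(x)\propto\exp(\frac12\la x,Jx\ra+\la v,x\ra)$ on $\bits^n$, where the spectrum of the symmetric matrix $J$ lies in an interval of length $\beta<1$, and either $v=0$ or $|v_i|+\sum_{j\ne i}|J_{ij}|\le w$ for all $i$. \ $(\beta,w)$
\item[(d)] $\mu(x)\propto\prod_e\psi_e(x_e)$ over a finite alphabet $\Omega$ satisfies (T1) with constant $w$, each factor has values in $[1,w]$ and involves at most $w$ coordinates, and each coordinate occurs in at most $w$ factors. \ $(|\Omega|,w)$
\end{itemize}
Moreover, on the uniform cube there is $\kappa=\kappa(\eps,d)>0$ such that the same conclusion follows from
\[
\sum_{S:\ S=\emptyset\text{ or }\widehat p(S)\ne0}\big(\widehat f(S)-\widehat g(S)\big)^2\le\kappa^2 .
\]
\end{corollary}

The moment assumption in (a) says only that degree-$d$ polynomials are square integrable. Part (c) covers, with high probability, the Sherrington--Kirkpatrick model at any fixed inverse temperature below $1/4$ (see~\cite[Section 5]{EKZ}).

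Unlike the exact theorem, the robust theorem is false for general product distributions and for general Ising models.

\begin{theorem}[Limits of Robustness]\label{thm:limits}
There is an absolute constant $\eps_0>0$ such that in each setting below some halfspace $f$ and some $[-1,1]$-valued $g$ satisfy $\dist(f,g)\ge\eps_0$ together with the stated bound.
\begin{itemize}
\item[(a)] For any $\alpha\in(0,1/2]$ and a suitable $n=O(1/\alpha)$, under independent bits that equal $1$ with probability $\alpha$: $\ \chow_1(f,g)\le2^{-1/(2\alpha)}$.
\item[(b)] For any fixed $\beta>1$ and $n\to\infty$, under the Curie--Weiss model $J=\frac\beta n\one\one^T$, $v=0$: $\ \chow_1(f,g)\to0$.
\end{itemize}
\end{theorem}

Thus i.i.d.\ bits with bias in a given set admit a common $\kappa(\eps,d)$ if and only if that set stays away from $0$ and $1$, leaving aside constant bits. Likewise, the constant $1$ in Corollary~\ref{cor:examples}(c) is best possible. Example (a) satisfies (T1) and (T2) with a constant $K$, and example (b) satisfies (T2) and (T3). So neither (T3) nor (T1) can be dropped from Theorem~\ref{thm:main}.

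\paragraph{Structural and Algorithmic Applications.}
The proof yields a statement in which neither function needs to be a PTF.

\begin{theorem}[Exact Correction of Chow Parameters]\label{thm:open}
Let $\mu,\F,\eps,\kappa$ be as in Theorem~\ref{thm:main}. For all $f,g:\Omega^n\to[-1,1]$ with $\chow_\F(f,g)\le\kappa$ there is $f':\Omega^n\to[-1,1]$ with $\chow_\F(f,f')=0$ and $\dist(f',g)\le\eps$.
\end{theorem}

In Section~\ref{sec:recon} we also reconstruct a PTF from approximate Chow parameters in $O(1/\kappa^2)$ rounds, under all of these distributions. On the cube this gives an approximator with the same non-constant monomials as $p$ and integer weights whose squares sum to $O_{\eps,d}(|\F|)$.

\subsection{Related and Prior Work}

For halfspaces on the uniform cube, O'Donnell and Servedio~\cite{OS} gave the first dimension-free bound, and De, Diakonikolas, Feldman and Servedio~\cite{DDFS} improved it to $\kappa=\eps^{O(\log^2(1/\eps))}$. The closest work to ours is~\cite{DK}, and we know of no later published strengthening of its main theorem for $d\ge2$. Robustness under anti-concentrated continuous distributions was used in~\cite{DKS}.

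Several neighboring questions have been studied in settings related to ours. These include low-weight approximation of halfspaces under biased product distributions~\cite{DS}, linear Littlewood--Offord bounds for Ising models~\cite{Chang}, and low-degree learning under dependent distributions~\cite{CGMV}. The problem of finding some halfspace that fits a partial list of Chow parameters is treated in~\cite{BDSV}.

\subsection{Our Techniques}

Let $h=f-g$, so that $hp\ge0$. We want a polynomial $q$ for which $\E[hq]/\|q\|_2$ is not too small. The choice $q=p$ fails when $p$ is tiny on the disagreement region and large elsewhere. We therefore look for a polynomial $q$ that \emph{equals} $p$ on nearly all of that region and whose norm is at most $B$ times the typical size of $p$ there. The exceptional set must have measure far below $1/B$, since otherwise it could cancel the correlation. Proposition~\ref{prop:replace} achieves exceptional measure $B^{-s}$ for any prescribed $s$, with $B$ bounded independently of $n$.

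To prove it, we keep a bounded set $S$ of coordinates and induct on the largest number $k$ of coordinates outside $S$ in a monomial. We take this measure of progress from~\cite[Section 3.4]{DK}, along with the idea of applying a Littlewood--Offord theorem at a spanning set of assignments to $S$. There these ideas are applied to spaces of polynomials that vanish exactly, inside a recursion on ideals that is fed by a regularity lemma and Diophantine approximation. We apply them to the \emph{sizes} of the coefficients of a single polynomial, and need neither ideals nor Diophantine approximation.

One step goes as follows. An inverse Littlewood--Offord lemma bounds the top-order coefficients at every assignment to $S$ under which $p$ is often small, once a few more coordinates are set aside. A finite-dimensional lemma replaces these coefficients by ones that are bounded globally, without introducing new monomials. The Poincar\'e inequality turns the coefficient bound into an $L^2(\mu)$ bound, up to lower-order terms, which are passed to the induction. The replacement is valid only when the vector of monomials of $x_S$ lies in a certain subspace. This subspace grows as the error tolerance shrinks, so it is the same at two widely separated tolerances. We use the norm bound from the coarse one and the error bound from the fine one, as in the strong regularity lemma of~\cite{AFKS}.

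\subsection{Organization}

Section~\ref{sec:prelims} fixes notation and lists the results we quote. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:open}. Section~\ref{sec:apps} derives Corollary~\ref{cor:examples} and the reconstruction result. Section~\ref{sec:limits} proves Theorem~\ref{thm:limits}, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
All sets and functions are measurable. In this section and the next we fix a base, $d$ and $K$, on which implied constants may depend, and a pair $\mu,\F$ as in Theorem~\ref{thm:main}. Note that $\mu$ is $K$-tame in case (II) as well, by the Efron--Stein inequality. We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$, $|\cdot|$ for the Euclidean norm, and $\clip(t)$ for the point of $[-1,1]$ nearest to $t$.

A polynomial is a linear combination $p=\sum_ap_a\chi_a$, and $\|p\|_\co^2=\sum_ap_a^2$. Its order is the largest order of a monomial in it. Let $V=\mathrm{span}(\F)$ and let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $V$, so that $\chow_\F(f,g)=\|\Pi(f-g)\|_2$. Let $V(S,k)$ be the span of the $\chi_a\in\F$ with $|U(a)\setminus S|\le k$. Thus $V(\emptyset,d)=V$ and $V(S,-1)=\{0\}$.

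Conditions (T2) and (T3) pass to marginals. Applying (T2) once for each element of $S$ gives
\begin{equation}\label{eq:dom}
\mu\le K^{|S|}\,\big(\nu^S\otimes\mu_{[n]\setminus S}\big).
\end{equation}
In particular, every polynomial lies in $L^2(\mu)$.

\paragraph{Quantiles.}
Given a measure $\lambda\le\mu$ and $\gamma>0$, put
\[
Q_\gamma(p)=\min\{t\ge0:\lambda(|p|>t)\le\gamma\}.
\]
This can only increase when $\gamma$ decreases. If $Q_\gamma(p)>0$, then letting $t\uparrow Q_\gamma(p)$ shows that $\lambda(|p|\ge Q_\gamma(p))\ge\gamma$.

\paragraph{Useful Probability Bounds.}
We use Bonami's lemma, $\E[P^4]\le9^k\E[P^2]^2$ for a degree-$k$ polynomial in uniform signs, and the Paley--Zygmund inequality, $\Pr[X\ge\E[X]/2]\ge\E[X]^2/(4\E[X^2])$ for $X\ge0$ (see~\cite[Chapter 9]{OD}). We also need two deeper results.

\begin{theorem}[{\cite[Theorem 1.6]{MNV}}]\label{thm:MNV}
Let $P$ be a multilinear polynomial of degree $k\ge1$ in uniform signs. If $r\ge2$ of its degree-$k$ monomials are pairwise disjoint and have coefficients of absolute value at least $1$, then $\Pr[|P|\le1]=O_k(r^{-1/3})$.
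\end{theorem}

\begin{theorem}[{\cite[Theorem 1]{EKZ}}]\label{thm:EKZ}
If $0\preceq J\preceq\beta I$ with $\beta<1$, then for every $v$ the distribution $\mu(x)\propto\exp(\frac12\la x,Jx\ra+\la v,x\ra)$ on $\bits^n$ satisfies (T1) with constant $1/(1-\beta)$.
\end{theorem}

\section{Main Structural Result: Proof of Theorem~\ref{thm:main}}\label{sec:main}

Section~\ref{sec:reduce} reduces the theorem to a statement about polynomials. Sections~\ref{sec:LO}--\ref{sec:head} supply the three ingredients of the inductive step, and Section~\ref{sec:finish} carries out the induction.

\subsection{Reduction to a Replacement Property of Polynomials}\label{sec:reduce}

\begin{proposition}\label{prop:replace}
For each $k\in\{-1,0,\dots,d\}$ there is a function $M_k:\N\to\N$, depending only on the base, $d$ and $K$, with the following property. Let $\lambda\le\mu$ be a measure, $s\ge6$ an integer, $|S|\le s$ and $p\in V(S,k)$. Then there are an integer $B$ with $s\le B\le M_k(s)$ and a polynomial $q\in V$ such that
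\[
\|q\|_2\le B\cdot Q_{1/B}(p)\qquad\text{and}\qquad\lambda(q\ne p)\le B^{-s}.
\]
\end{proposition}

Assume this for now, and set
\begin{equation}\label{eq:kappa}
s=\max\{6,\lceil2/\eps\rceil\},\qquad\kappa=\frac1{3M_d(s)^2}.
\end{equation}

\begin{lemma}\label{lem:core}
Let $p\in V$ and $h:\Omega^n\to[-2,2]$, and suppose $hp>0$ almost everywhere on $\{h\ne0\}$. If $\E_\mu|h|>\eps$, then $\|\Pi h\|_2\ge3\kappa$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:replace} with $d\lambda=\frac12|h|\,d\mu$, $S=\emptyset$ and $k=d$, and let $t=Q_{1/B}(p)$. Since $\lambda(|p|>0)>\eps/2\ge1/B$, we have $t>0$, and therefore $\lambda(|p|\ge t)\ge1/B$. By Cauchy--Schwarz,
\begin{align*}
\tfrac12\E_\mu[hq]=\int\sign(p)\,q\,d\lambda
&\ge\int_{\{q=p\}}|p|\,d\lambda-\int_{\{q\ne p\}}|q|\,d\lambda\\
&\ge t\,(B^{-1}-B^{-s})-Bt\cdot B^{-s/2}\ \ge\ \frac t{2B},
\end{align*}
where the last step uses $B\ge s\ge6$. On the other hand, $\E_\mu[hq]\le\|\Pi h\|_2\cdot Bt$. Hence $\|\Pi h\|_2\ge B^{-2}\ge3\kappa$.
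\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\dist(f,g)>\eps$. For $t>0$, let $h_t$ equal $0$ where $-t\le p<0$ and equal $f-g$ elsewhere. Then $p+t\in V$, and $h_t\cdot(p+t)>0$ wherever $h_t\ne0$. As $t\downarrow0$ we have $h_t\to f-g$ in $L^2(\mu)$. Lemma~\ref{lem:core} applies for all small $t$, and in the limit gives $\chow_\F(f,g)\ge3\kappa>\kappa$. The explicit bound on $1/\kappa$ is proved at the end of Section~\ref{sec:finish}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
The $[-1,1]$-valued functions form a convex, weakly compact subset of $L^2(\mu)$. For $\ell\in\N$, let $u_\ell$ minimize $\|u-g\|_2^2+\ell\|\Pi(u-f)\|_2^2$ over this set. The first-order optimality condition says that $u_\ell=\clip(g+p_\ell)$, where $p_\ell=\ell\,\Pi(f-u_\ell)\in V$. So $h=u_\ell-g$ satisfies $hp_\ell>0$ wherever $h\ne0$.

Comparison with $u=g$ gives $\|\Pi(u_\ell-f)\|_2\le\kappa$, so $\|\Pi h\|_2\le2\kappa$. By Lemma~\ref{lem:core}, $\dist(u_\ell,g)\le\eps$. Comparison with $u=f$ gives $\|\Pi(u_\ell-f)\|_2^2\le4/\ell$. Any weak limit point $f'$ of the $u_\ell$ has the required properties.
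\end{proof}

\subsection{Polynomials that are Often Small Have Small Top-Order Coefficients}\label{sec:LO}

We begin with a packing lemma. The choice of kernels in its proof is the spread argument familiar from work on sunflowers~\cite{ALWZ}.

\begin{lemma}\label{lem:pack}
Let $k,r\ge1$ and $\tau=1/(32kr^{2k+1})$. Give nonnegative weights to the $k$-subsets of a finite set. Suppose that for every $T$ with $|T|\le kr$, the $k$-sets disjoint from $T$ have total weight at least $W>0$. Then the ground set has a partition $I_1,\dots,I_r$ such that the $k$-subsets of each $I_j$ have total weight at least $(\tau/r)^kW/4$.
\end{lemma}

\begin{proof}
We choose disjoint kernels $H_1,\dots,H_r$, each of size at most $k$, in turn. At step $j$, let $\Delta_j(H)$ be the weight of the $k$-sets that contain $H$ and avoid all earlier kernels. By hypothesis $\Delta_j(\emptyset)\ge W$. Let $H_j$ be inclusion-maximal subject to $\Delta_j(H_j)\ge\tau^{|H_j|}W$. Since $\Delta_j(H_j)>0$, the set $H_j$ has size at most $k$ and avoids the earlier kernels. Write $\Delta_j=\Delta_j(H_j)$. Then $\Delta_j\ge\tau^kW$, and by maximality
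\begin{equation}\label{eq:spread}
\Delta_j(H_j\cup\{i\})\le\tau\Delta_j\qquad\text{for all }i\notin H_j.
\end{equation}
So the $k$-sets that contain $H_j$ and avoid \emph{all} other kernels have weight at least $(1-kr\tau)\Delta_j\ge\Delta_j/2$.

Put $H_j$ in $I_j$, and put each element outside the kernels in an independent uniformly random part. Let $X_j$ be the weight of those $k$-sets just described that fall inside $I_j$. Then $\E[X_j]\ge r^{-k}\Delta_j/2$. Two such sets contribute independently unless they share an element outside $H_j$, so \eqref{eq:spread} gives $\Var[X_j]\le k\tau\Delta_j^2$. By Chebyshev's inequality, $X_j<r^{-k}\Delta_j/4$ with probability at most $16k\tau r^{2k}=1/(2r)$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:LO}
For $\eta\in(0,1)$ there is $C_1(\eta)$ with $1\le C_1(\eta)\le2^{O(1/\eta)}$ such that the following holds. Let $\mu'$ satisfy (T3), let $p$ have order at most $k\le d$, and suppose $\mu'(|p|\le t)\ge\eta$ for some $t\ge0$. Then there is a set $T$ of at most $C_1(\eta)$ coordinates with
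\[
\sum_{|a|=k,\ U(a)\cap T=\emptyset}p_a^2\le C_1(\eta)\,t^2 .
\]
\end{lemma}

\begin{proof}
If $k=0$, then $p$ is a constant and $T=\emptyset$ works. Let $k\ge1$, and suppose that no $T$ works. We will find many disjoint blocks with large coefficients, and then symmetrize in order to apply Theorem~\ref{thm:MNV}.

There are finitely many $T$, so we may increase $t$ slightly, and then rescale to make $t=1$. Give each $k$-set $U$ the weight $w(U)=\sum_{U(a)=U}p_a^2$. Below we specify $\gamma\ge2^{-O(1/\eta)}$ and then $r\le2^{O(1/\eta)}$, neither depending on $C_1$. For a suitable $C_1\le2^{O(1/\eta)}$, Lemma~\ref{lem:pack} partitions the coordinates into blocks $I_1,\dots,I_r$ with $W_j:=\sum_{U\subseteq I_j}w(U)\ge1/\gamma$ for all $j$.

\medskip\noindent\emph{Step 1: Passing to a product distribution.}
Let $Y=8kK/\eta$. Given $\theta$, call coordinate $i$ \emph{bad} if $y_i(\theta)>Y$, and \emph{good} otherwise. Call block $j$ \emph{damaged} if more than half of $W_j$ is carried by sets that contain a bad coordinate. We apply Markov's inequality three times. A coordinate is bad with probability at most $\eta/(8k)$, so a block is damaged with probability at most $\eta/4$, so more than $r/2$ blocks are damaged with probability at most $\eta/2$.

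Fix $\theta$ with at least $r/2$ undamaged blocks, and let $\mu^\theta=\bigotimes_i\mu_i^\theta$. It suffices to show that $\mu^\theta(|p|\le1)<\eta/2$, since this contradicts the hypothesis.

\medskip\noindent\emph{Step 2: Symmetrization.}
Choose a constant $\rho$ so large that $\Omega_0=\{|\phi|\le\rho\}$ has $\nu(\Omega_0)\ge1/2$ and $1,\phi_1,\dots,\phi_m$ remain linearly independent on $\Omega_0$. This is possible because their Gram matrix on $\Omega_0$ tends to the full Gram matrix as $\rho\to\infty$. Let $\nu_0$ be $\nu$ conditioned on $\Omega_0$. The covariance of $\phi$ under $\nu_0$ is at least $c_0I$ for a constant $c_0>0$. With $\alpha=e^{-Y}/2$, we have $\mu_i^\theta\ge\alpha\nu_0$ for every good $i$.

Draw pairs $(x_i,x_i')$ independently over $i$, as follows. If $i$ is bad, let $x_i=x_i'\sim\mu_i^\theta$. If $i$ is good, then with probability $\alpha$ draw $x_i$ and $x_i'$ independently from $\nu_0$, and otherwise let $x_i=x_i'\sim(\mu_i^\theta-\alpha\nu_0)/(1-\alpha)$. Both $x_i$ and $x_i'$ have law $\mu_i^\theta$. The vectors $\xi_i=(\phi(x_i)-\phi(x_i'))/2$ are independent and symmetric, and $|\xi_i|\le\rho$. For good $i$, the covariance of $\xi_i$ is at least $(\alpha c_0/2)I$.

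Give each coordinate an independent uniform color $c(i)\in[k]$, and let $z\in\bits^{[r]\times[k]}$ be uniform. For $i\in I_j$, let $x_i^z$ be $x_i$ if $z_{j,c(i)}=1$ and $x_i'$ otherwise. Then $x^z\sim\mu^\theta$, and
\[
\phi(x_i^z)=\tfrac12\big(\phi(x_i)+\phi(x_i')\big)+z_{j,c(i)}\,\xi_i .
\]
So, given the pairs and the colors, $p(x^z)$ is a polynomial of degree at most $k$ in $z$. In its multilinear form, the coefficient of $z_{j,1}\cdots z_{j,k}$ is
\[
D_j=\sum_{\substack{U\subseteq I_j,\ |U|=k\\ c(U)=[k]}}D_U,\qquad\text{where}\quad D_U=\sum_{U(a)=U}p_a\prod_{i\in U}\xi_{i,a(i)} .
\]

\noindent\emph{Step 3: Many coefficients are large.}
By Cauchy--Schwarz, $D_U^2\le\rho^{2k}w(U)$. If all coordinates of $U$ are good, then $\E[D_U^2]\ge(\alpha c_0/2)^kw(U)$, by taking the tensor product of the covariances. Multiplying the $\xi_i$ by independent uniform signs preserves their law and multiplies each $D_U$ by the product of the signs in $U$. Orthogonality and Bonami's lemma, applied in these signs, show that for an undamaged block
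\[
\E[D_j^2]\ge k^{-k}(\alpha c_0/2)^k\,W_j/2,\qquad\E[D_j^4]\le9^k\rho^{4k}W_j^2 .
\]
By Paley--Zygmund, $\Pr[D_j^2\ge\gamma W_j]\ge\gamma$ for some $\gamma=\Omega(\alpha^{2k})$. This is our choice of $\gamma$.

The $D_j$ are independent and $\gamma W_j\ge1$. By Chebyshev's inequality, at least $\gamma r/4$ of them satisfy $|D_j|\ge1$, except with probability at most $8/(\gamma r)$. Theorem~\ref{thm:MNV}, applied in $z$, now gives
\[
\mu^\theta(|p|\le1)\le8/(\gamma r)+O\big((\gamma r)^{-1/3}\big).
\]
This is less than $\eta/2$ when $r$ is a large enough constant multiple of $\eta^{-3}/\gamma$.
\end{proof}

\subsection{From Coefficient Bounds to Norm Bounds}

Under a dependent distribution, a polynomial with small coefficient norm can have large $L^2$ norm. We repair this by subtracting lower-order terms. Centering all derivatives and iterating the Poincar\'e inequality is a standard device in higher-order concentration; see~\cite{BGS}.

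\begin{lemma}\label{lem:norm}
For $s\ge1$ there is $C_2(s)$ with $1\le C_2(s)\le2^{O(s)}$ such that the following holds. Let $|S|\le s$, and let $P$ be a combination of monomials of $\F$ that each have exactly $k$ coordinates outside $S$. Then some $P'\in V(S,k-1)$ satisfies $\|P-P'\|_2\le C_2(s)\|P\|_\co$.
\end{lemma}

\begin{proof}
Let $\sigma^2=1+\E_\nu|\phi|^2$. Write $P=\sum_b\chi_bP_b$, where $\chi_b$ ranges over the at most $(m+1)^s$ monomials with scope in $S$, and $P_b$ involves no coordinate of $S$. By \eqref{eq:dom}, $\|\chi_bF\|_2^2\le(K\sigma^2)^s\|F\|_2^2$ whenever $F$ involves no coordinate of $S$. So it suffices to find, for each $b$, a polynomial $P_b'$ in the coordinates outside $S$ with $\chi_bP_b'\in V(S,k-1)$ and $\|P_b-P_b'\|_2=O(\|P_b\|_\co)$.

In case (II), monomials with different scopes are orthogonal. Hence $\|P_b\|_2\le\sigma^k\|P_b\|_\co$, and we take $P_b'=0$.

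In case (I), define linear maps $\partial_a$ on polynomials by setting $\partial_a\chi_{a'}=\chi_{a'\setminus a}$ if $a$ is a restriction of $a'$, and $\partial_a\chi_{a'}=0$ otherwise. Let $\mathcal G$ be the set of proper restrictions of the monomials occurring in $P_b$. We choose $P_b'$ in the span of $\mathcal G$ so that $F=P_b-P_b'$ satisfies $\E_\mu[\partial_aF]=0$ for all $a\in\mathcal G$. This can be done in decreasing order of $|a|$, because the equation for $a$ determines the coefficient of $\chi_a$ from coefficients of higher order. If $a\notin\mathcal G$ and $|a|<k$, then $\partial_aF=0$. Since $\F$ is closed, $\chi_bP_b'\in V(S,k-1)$.

For any polynomial $G$ and any coordinate $i$, the function $G-\sum_j\phi_j(x_i)\,\partial_{i\mapsto j}G$ and the derivatives $\partial_{i\mapsto j}G$ do not depend on $x_i$. So (T1), Cauchy--Schwarz and (T2) give
\[
\Var_\mu[G]\le K\sum_i\Big\|\sum_j\phi_j(x_i)\,\partial_{i\mapsto j}G\Big\|_2^2\le K^2\sigma^2\sum_{i,j}\|\partial_{i\mapsto j}G\|_2^2 .
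\]
Let $e_\ell=\sum_{|a|=\ell}\|\partial_aF\|_2^2$. For $\ell<k$, applying the last inequality to the mean-zero polynomials $\partial_aF$ gives $e_\ell\le K^2\sigma^2(\ell+1)e_{\ell+1}$. Finally, $e_0=\|F\|_2^2$ and $e_k=\|P_b\|_\co^2$.
\end{proof}

\subsection{Polynomials in a Bounded Number of Coordinates}\label{sec:head}

For $z\in\Omega^S$, let $\Phi(z)$ be the vector of values at $z$ of all monomials with scope in $S$. It lies in a Euclidean space $\mathcal H_S$ of dimension $(m+1)^{|S|}$, and a polynomial in $z$ is a function $\la c,\Phi(z)\ra$ with $c\in\mathcal H_S$. We write $\supp(c)$ for the set of nonzero positions of $c$. The next lemma is what allows $\nu$ to be arbitrary.

\begin{lemma}\label{lem:head}
For $s\ge1$ and $\eta\in(0,1)$ there is $C_3(s,\eta)\ge1$ with the following property. For $|S|\le s$, one can assign a subspace $L(G,\eta)\subseteq\mathcal H_S$ to each $G\subseteq\Omega^S$ and each $\eta$ so that:
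\begin{itemize}
\item[(i)] $L(G,\eta)\subseteq L(G',\eta')$ whenever $G\subseteq G'$ and $\eta'\le\eta$.
\item[(ii)] $\nu^S\{z\in G:\Phi(z)\notin L(G,\eta)\}\le\eta$.
\item[(iii)] There is $Z\subseteq G$ with $|Z|\le(m+1)^s$ such that for every $c\in\mathcal H_S$ some $c'\in\mathcal H_S$ satisfies
\[
\supp(c')\subseteq\supp(c),\qquad c-c'\perp L(G,\eta),\qquad|c'|^2\le C_3(s,\eta)\sum_{z\in Z}\la c,\Phi(z)\ra^2 .
\]
\end{itemize}
If $\Omega$ is finite and the features are integer-valued, one can take $C_3(s,\eta)\le2^{2^{O(s)}}$.
\end{lemma}

\begin{proof}
Consider the finite integer case first. Let $L(G,\eta)=\mathrm{span}\,\Phi(G)$, and choose $Z\subseteq G$ so that the vectors $\Phi(z)$, $z\in Z$, form a basis of it. Then (i) and (ii) are clear. Given $c$, form the integer matrix with these vectors as rows, restricted to the columns in $\supp(c)$, and choose a nonsingular square submatrix of maximum size. Let $c'$ be supported on the chosen columns and have the same inner products as $c$ with the chosen rows. It then has the same inner products with all rows. Cramer's rule gives the bound, since the size and the entries of the submatrix are at most $2^{O(s)}$.

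In general, we first decompose the law of $\Phi$. Define \emph{essential} subspaces by induction on dimension. For a subspace $\Lambda$, let $X_\Lambda$ be the set of $z$ such that $\Phi(z)$ lies in $\Lambda$ but in no essential subspace of smaller dimension. Call $\Lambda$ essential if $\nu^S(X_\Lambda)>0$. Then
\begin{equation}\label{eq:null}
\nu^S\{z\in X_\Lambda:\Phi(z)\in\Lambda'\}=0\qquad\text{whenever }\dim\Lambda'<\dim\Lambda .
\end{equation}
Indeed, this set is empty if $\Lambda'$ is essential, and is contained in the null set $X_{\Lambda'}$ otherwise. By \eqref{eq:null}, the sets $X_\Lambda$ for distinct subspaces of the same dimension have null intersections. So there are countably many essential subspaces of each dimension, which also gives measurability at the next stage. List the essential subspaces as $\Lambda_1,\Lambda_2,\dots$, and write $X_j=X_{\Lambda_j}$. Either $\mathcal H_S$ is essential or $X_{\mathcal H_S}$ is null, so $\Phi(z)$ lies in an essential subspace for almost every $z$. Taking one of least dimension shows that the $X_j$ cover $\Omega^S$ up to a null set.

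Let $J=J(\eta)$ be least such that $X_1,\dots,X_J$ cover all but measure at most $\eta/2$. Call $j\le J$ \emph{heavy} if $\nu^S(G\cap X_j)\ge\eta/(2J)$, and let $L=L(G,\eta)$ be the sum of the $\Lambda_j$ over heavy $j$. Property (i) holds because $J$ can only increase as $\eta$ decreases. The set in (ii) has measure at most $\eta/2+J\cdot\eta/(2J)=\eta$.

For (iii), choose $\tau\in(0,1)$, independent of $G$, such that
\[
\nu^S(|\Phi|>1/\tau)<\frac\eta{4J}\qquad\text{and}\qquad\nu^S\{z\in X_j:|\la u,\Phi(z)\ra|\le\tau\}<\frac\eta{4J}
\]
for all $j\le J$ and all unit vectors $u\in\Lambda_j$. If the second condition failed for arbitrarily small $\tau$, a convergent sequence of vectors $u$ and dominated convergence would contradict \eqref{eq:null}. There are at most $2^J$ possible sets of heavy indices. By compactness we may therefore also assume that every unit vector in $L$ has a projection of length at least $\tau$ on some heavy $\Lambda_j$. It follows that for every unit $u\in L$ there is $z\in G$ with
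\[
\Phi(z)\in L,\qquad|\Phi(z)|\le1/\tau,\qquad|\la u,\Phi(z)\ra|\ge\tau^2 .
\]
Choose $\dim L$ such points in turn, each time taking $u$ orthogonal to the vectors $\Phi(z)$ already chosen, and let $Z$ be the resulting set. These vectors form a basis of $L$, have length at most $1/\tau$, and span a parallelepiped of volume at least $\tau^{2\dim L}$. Their least singular value is thus bounded below in terms of $s$ and $\tau$. If $\pi_L$ denotes orthogonal projection onto $L$, we obtain $|\pi_Lc|^2\le C\sum_{z\in Z}\la c,\Phi(z)\ra^2$ with $C=C(s,\eta)$.

Finally, let $c'$ be the shortest vector supported in $\supp(c)$ with $\pi_Lc'=\pi_Lc$. For fixed $L$ and fixed support, $c'$ is a linear function of $\pi_Lc$. There are finitely many possibilities for $L$ and for the support, so $|c'|\le C'(s,\eta)|\pi_Lc|$.
\end{proof}

\subsection{Completing the Proof}\label{sec:finish}

Fix $\lambda\le\mu$. The three ingredients combine to remove the top-order part of a polynomial. For integers $s\ge1$ and $b\ge2$, put $\eta=K^{-s}/b$ and
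\[
R(s,b)=\big\lceil(m+1)^s\,C_1(\eta)\,C_2(s)\,C_3(s,\eta)\big\rceil .
\]

\begin{lemma}\label{lem:peel}
Let $|S|\le s$, $0\le k\le d$ and $p\in V(S,k)$. There are subspaces $L_2\subseteq L_3\subseteq\cdots$ of $\mathcal H_S$ such that for every $b\ge2$:
\begin{itemize}
\item[(i)] $\lambda(\Phi(x_S)\notin L_b)\le3/b$.
\item[(ii)] There are a set $T$ with $|T|\le R(s,b)$ and polynomials $p_0\in V$ and $p_1\in V(S\cup T,k-1)$ such that $\|p_0\|_2\le R(s,b)\,Q_{1/b}(p)$, and $p(x)=p_0(x)+p_1(x)$ whenever $\Phi(x_S)\in L_b$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t=Q_{1/b}(p)$ and $\mu'=\mu_{[n]\setminus S}$, and set
\[
G=\{z\in\Omega^S:\mu'(|p(z,\cdot)|\le t)\ge\eta\},\qquad L_b=L(G,\eta).
\]
As $b$ increases, $t$ does not decrease and $\eta$ decreases. So $G$ grows, and the $L_b$ are nested. By \eqref{eq:dom} and Lemma~\ref{lem:head}(ii),
\begin{align*}
\lambda(\Phi(x_S)\notin L_b)&\le\lambda(|p|>t)+\mu(|p|\le t,\ x_S\notin G)+\mu(x_S\in G,\ \Phi(x_S)\notin L_b)\\
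&\le1/b+K^s\eta+K^s\eta=3/b .
\end{align*}

For (ii), write $p=\sum_a\la c_a,\Phi(x_S)\ra\chi_a$, summing over monomials of order at most $k$ with scope outside $S$. Take $Z$ and the vectors $c_a'$ from Lemma~\ref{lem:head}(iii). Apply Lemma~\ref{lem:LO} to $p(z,\cdot)$ for each $z\in Z$, and let $T$ be the union of the resulting sets. Then $|T|\le(m+1)^sC_1\le R(s,b)$. Let $\mathcal A$ be the set of $a$ of order exactly $k$ with scope outside $S\cup T$, and put
\[
P=\sum_{a\in\mathcal A}\la c_a',\Phi(x_S)\ra\chi_a .
\]
Every monomial of $P$ occurs in $p$, and
\[
\|P\|_\co^2=\sum_{a\in\mathcal A}|c_a'|^2\le C_3\sum_{z\in Z}\sum_{a\in\mathcal A}\la c_a,\Phi(z)\ra^2\le C_3(m+1)^sC_1t^2 .
\]
Take $P'$ from Lemma~\ref{lem:norm}, and define
\[
p_0=P-P',\qquad p_1=P'+\sum_{a\notin\mathcal A}\la c_a,\Phi(x_S)\ra\chi_a .
\]
Then $\|p_0\|_2\le R(s,b)\,t$. Each $a\notin\mathcal A$ in the sum has order less than $k$ or has a coordinate in $T$, so $p_1\in V(S\cup T,k-1)$. Finally, $p-p_0-p_1=\sum_{a\in\mathcal A}\la c_a-c_a',\Phi(x_S)\ra\chi_a$, which vanishes when $\Phi(x_S)\in L_b$.
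\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:replace}]
We induct on $k$. For $k=-1$ we have $p=0$, and we take $q=0$ and $B=M_{-1}(s)=s$. For $k\ge0$, let $N=(m+1)^s$ and define
\begin{equation}\label{eq:rec}
b_0=s,\qquad s_j=5s+b_j+R(s,b_j),\qquad b_{j+1}=M_{k-1}(s_j)^{5s},\qquad M_k(s)=b_{N+1}.
\end{equation}
The $b_j$ increase. The subspaces $L_{b_0}\subseteq\dots\subseteq L_{b_{N+1}}$ of Lemma~\ref{lem:peel} have dimension at most $N$, so $L_{b_j}=L_{b_{j+1}}$ for some $j\le N$. Take $T,p_0,p_1$ from part (ii) of that lemma with $b=b_j$. Part (i) with $b=b_{j+1}$ then gives $\lambda(p\ne p_0+p_1)\le3/b_{j+1}$.

Since $|S\cup T|\le s_j$, the inductive hypothesis applies to $p_1$ with parameter $s_j$. It gives an integer $D$ with $s_j\le D\le M_{k-1}(s_j)$ and a polynomial $q_1\in V$ such that
\[
\|q_1\|_2\le D\cdot Q_{1/D}(p_1),\qquad\lambda(q_1\ne p_1)\le D^{-s_j}\le D^{-5s}.
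\]
We claim that $B=D^4$ and $q=p_0+q_1$ work. As $D^{5s}\le b_{j+1}$, we have $s\le B\le M_k(s)$ and
\[
\lambda(q\ne p)\le3D^{-5s}+D^{-5s}\le D^{-4s}=B^{-s}.
\]
Let $t=Q_{1/B}(p)$. Since $B\ge b_j$ and $D\ge R(s,b_j)$, we have $\|p_0\|_2\le Dt$. Hence $\lambda(|p_0|>D^2t)\le D^{-2}$, and
\begin{align*}
\lambda\big(|p_1|>(1+D^2)t\big)&\le\lambda(|p|>t)+\lambda(|p_0|>D^2t)+\lambda(p\ne p_0+p_1)\\
&\le D^{-4}+D^{-2}+3D^{-5s}\le1/D .
\end{align*}
So $Q_{1/D}(p_1)\le(1+D^2)t$, and $\|q\|_2\le Dt+D(1+D^2)t\le Bt$.
\end{proof}

\paragraph{The explicit bound.}
Suppose $\Omega$ is finite and the features are integer-valued. Then $R(s,b)\le2^{2^{O(s+b)}}$. Write $A^{(t)}$ for the $t$-th iterate of $A$. We show by induction that $M_k\le A_{k+1}^{(c_k)}$ for constants $c_k$. This is clear for $k=-1$. For $k\ge0$, we have $s\le b_j$ and $A_k(x)\ge2^x$, so \eqref{eq:rec} gives $b_{j+1}\le A_k^{(c')}(b_j)$ for a constant $c'$. Therefore
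\[
M_k(s)\le A_k^{(c'(N+1))}(s)\le A_{k+1}\big(c'(N+1)+s\big)\le A_{k+1}^{(c_k)}(s).
\]
By \eqref{eq:kappa}, $1/\kappa\le A_{d+1}^{(c)}(\lceil1/\eps\rceil)\le A_{d+2}(\lceil1/\eps\rceil+c)$ for a constant $c$. Theorem~\ref{thm:main} is now fully proved.

\section{Applications of Theorem~\ref{thm:main}}\label{sec:apps}

\subsection{Product Distributions and Spin Systems}\label{sec:examples}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(a) The claim is trivial if $\nu$ is a point mass. Otherwise, take the features $x,x^2,\dots,x^m$ with $m=\min\{d,|\supp(\nu)|-1\}$. If $m<d$, each higher power agrees $\nu$-almost everywhere with a polynomial of degree at most $m$. So the monomials of total degree at most $d$ form a closed family that spans the degree-$d$ polynomials, and case (I) applies with $K=1$.

In (b)--(d), let $\nu$ be uniform, let the features be the indicators of all letters but one, and let $\F$ consist of all monomials of order at most $d$. Condition (T2) holds with constant $|\Omega|$, so it remains to check (T1) and (T3).

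(b) Here (T1) is the Efron--Stein inequality, and (T3) holds with $y_i=\log(1/\alpha)$.

(c) Adding a multiple of the identity to $J$ does not change $\mu$, so assume $0\preceq J\preceq\beta I$. Theorem~\ref{thm:EKZ} gives (T1). For (T3) we use the Hubbard--Stratonovich decomposition, as in~\cite{BB}. Draw $x\sim\mu$ and an independent standard Gaussian vector $\gamma$, and let $\zeta=J^{1/2}x+\gamma$. Given $\zeta$, the quadratic terms in $x$ cancel, and the law of $x$ is proportional to $e^{\la\theta,x\ra}$, where
\begin{equation}\label{eq:HS}
\theta=v+J^{1/2}\zeta=v+Jx+J^{1/2}\gamma .
\end{equation}
This is a product distribution whose $i$-th marginal is at least $e^{-2|\theta_i|}\nu$. Moreover, $\E|\theta_i|\le\E|v_i+(Jx)_i|+1$. Under the assumption on row sums, this is at most $w+2$. If instead $v=0$, then $(Jx)_i$ has mean zero by symmetry, and by (T1) its variance is at most $\sum_jJ_{ij}^2/(1-\beta)\le1/(1-\beta)$. In both cases (T3) follows.

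(d) Condition (T1) is assumed. Let $N_\delta(z,x)=(1-\delta)\one[z=x]+\delta/|\Omega|$. The tensor powers of this matrix of order at most $w$ tend to the identity as $\delta\to0$. Hence, for some $\delta=\delta(|\Omega|,w)>0$, every factor can be written as
\[
\psi_e(x_e)=\sum_{z\in\Omega^e}\widetilde\psi_e(z)\prod_{i\in e}N_\delta(z_i,x_i)\qquad\text{with }\widetilde\psi_e>0 .
\]
Expanding $\prod_e\psi_e$ expresses $\mu$ as a mixture of product distributions. In each of them, every marginal is proportional to a product of at most $w$ functions with values in $[\delta/|\Omega|,1]$, and so is at least $(\delta/|\Omega|)^w\nu$. This gives (T3).

The last assertion is case (II) for the cube, with $\F$ consisting of $1$ and the monomials of $p$.
\end{proof}

\subsection{Reconstruction and Low Integer-Weight Approximation}\label{sec:recon}

The following procedure is a version of the iterations in~\cite{TTV,DDFS}. We include the short analysis, since we use it for general $\mu$ and $\F$.

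\begin{theorem}\label{thm:recon}
Let $\mu,\F,f,\eps,\kappa$ be as in Theorem~\ref{thm:main}. Suppose we are given $u\in V$ with $\|u-\Pi f\|_2\le\kappa/8$, and a routine that, for $q\in V$, returns an element of $V$ within $\kappa/8$ of $\Pi\,\clip(q)$. Then $O(1/\kappa^2)$ calls suffice to find $q\in V$ with $\|q\|_2\le4/\kappa$ and
\[
\Pr_\mu[\sign(q)\ne f]\le\dist(f,\clip(q))\le\eps .
\]
\end{theorem}

Given an orthonormal basis of $V$, the routine can be implemented by averaging over unlabeled samples from $\mu$.

\begin{proof}
Start with $q=0$. In each round, let $v$ be $u$ minus the output of the routine, so that $\|v-\Pi(f-\clip(q))\|_2\le\kappa/4$. If $\|v\|_2\le3\kappa/4$, stop. In that case $\chow_\F(f,\clip(q))\le\kappa$, and Theorem~\ref{thm:main} applies. Note that $|f-\clip(q)|\ge1$ wherever $\sign(q)\ne f$. If $\|v\|_2>3\kappa/4$, replace $q$ by $q+v$.

Let $\Gamma(t)=\int_0^t\clip(t')\,dt'$ and $\Psi(q)=\E_\mu[\Gamma(q)-fq]$. Then $\Psi(0)=0$, and $\Psi\ge-1/2$ because $\Gamma(t)\ge|t|-1/2$. Since $\clip$ is $1$-Lipschitz, each update satisfies
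\[
\Psi(q+v)-\Psi(q)\le-\E_\mu[(f-\clip(q))v]+\tfrac12\|v\|_2^2\le-\tfrac12\|v\|_2^2+\tfrac\kappa4\|v\|_2\le-\tfrac16\|v\|_2^2 .
\]
So the squared norms of the updates sum to at most $3$. Each norm exceeds $3\kappa/4$, so there are at most $6/\kappa^2$ updates, and their norms sum to at most $4/\kappa$.
\end{proof}

On the uniform cube, let $\F$ consist of $1$ and the monomials of $p$, and round the coefficients of $q$ toward zero to multiples of $\eps/\sqrt{|\F|}$. This moves $q$ by at most $\eps$ in $L^2$. After rescaling, we obtain a PTF over $\F$ that differs from $f$ on at most a $2\eps$ fraction of inputs and has integer weights whose squares sum to at most $16|\F|/(\eps\kappa)^2$. The corresponding bound in~\cite{DK} has $n^d$ in place of $|\F|$.

\section{Limits of Robustness: Proof of Theorem~\ref{thm:limits}}\label{sec:limits}

In both parts we construct a halfspace $f$ and a function $h$ with $|h|\le1$ and $hf\ge0$. Then $g=f-h$ is $[-1,1]$-valued and $\dist(f,g)=\E|h|$. We take $\eps_0=e^{-40}$.

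\begin{proof}[Proof of part (a)]
We use a telescoping construction, in the spirit of Simons' observation that three marginals need not determine the expectation of a sum~\cite{Simons}. Let the bits take values in $\{0,1\}$, and let $\ell=\lfloor1/\alpha\rfloor$. For each $0\le k\le\ell$, create three groups $X_k,Y_k,Z_k$ of $\lceil2^{-k/3}/\alpha\rceil$ coordinates each. Then $\alpha n\le3(\sum_k2^{-k/3}+\alpha(\ell+1))\le20$, so $(1-\alpha)^n\ge e^{-40}$. Let $p$ be the linear form with weight $2\cdot5^k$ on $X_k\cup Y_k$ and weight $-5^k$ on $Z_k$, and let $f=\sign(p)$.

For a list of groups, consider the event that each listed group contains exactly one $1$ and all other bits are $0$. Its probability is at least $\eps_0\prod2^{-k/3}$, with one factor for each listed group. Let $u(\text{list})$ be the indicator of this event divided by its probability. Define
\[
h=\eps_0\Big(-u(Z_0)+\sum_{k=0}^{\ell-1}2^{-k-1}\big(u(X_k,Z_k)+u(Y_k,Z_k)-u(X_k,Y_k,Z_{k+1})\big)\Big).
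\]
The events involved are disjoint, so $|h|\le1$ and $\E|h|\ge\eps_0$. On the four types of event, $p$ equals $-1$, $5^k$, $5^k$ and $-5^k$ respectively. Hence $hf\ge0$.

Let $q$ be affine with $\|q\|_2\le1$. Then $\E[u(\text{list})\,q]$ is the constant term of $q$ plus the sum, over the listed groups, of the average coefficient of $q$ in the group. With $z_k=\E[u(Z_k)q]$, this gives
\[
\E[hq]=\eps_0\Big(-z_0+\sum_{k=0}^{\ell-1}2^{-k-1}(2z_k-z_{k+1})\Big)=-\eps_02^{-\ell}z_\ell .
\]
By Cauchy--Schwarz, $|z_\ell|\le\|u(Z_\ell)\|_2\le\eps_0^{-1/2}2^{\ell/6}$. Thus $\chow_1(f,g)\le e^{-20}2^{-5\ell/6}\le2^{-1/(2\alpha)}$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $X=\sum_ix_i$. For $\beta>1$ it is classical that $|X|/n$ converges in probability to a constant $m_\beta>0$~\cite[Chapter IV]{Ellis}. The decomposition \eqref{eq:HS} needs only $J\succeq0$. Here all the $\theta_i$ equal $\beta X/n$ plus one Gaussian of variance $\beta/n$. This verifies (T3). It also shows that, apart from probability $o(1)$, $(X+n)/2$ is a mixture of binomials whose parameters are bounded away from $0$ and $1$. So every atom of $X$ has probability $o(1)$.

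Since $X$ is symmetric, for large $n$ there is a non-integer $t>0$ such that $E_-=\{0<X<t\}$ and $E_+=\{X>t\}$ both have probability at least $1/5$. Put
\[
f=\sign(X-t),\qquad h=\frac15\Big(\frac{\one_{E_+}}{\mu(E_+)}-\frac{\one_{E_-}}{\mu(E_-)}\Big).
\]
Then $|h|\le1$, $hf\ge0$, $\E[h]=0$ and $\E|h|=2/5$. The projection of $h$ onto the affine functions is invariant under permutations of the coordinates, so it lies in the span of the orthogonal functions $1$ and $X$. Therefore
\[
\chow_1(f,g)=\frac{|\E[hX]|}{\|X\|_2}=\frac{\big|\E[h\,(|X|-m_\beta n)]\big|}{\|X\|_2}\le\frac{o(n)}{(m_\beta-o(1))\,n}=o(1).\qedhere
\]
\end{proof}

The dependence on $\nu$ in Corollary~\ref{cor:examples}(a) is also necessary, even for bounded laws with variance bounded below. Let $n=1$ and let $\nu$ be uniform on $\{0,\delta,1\}$. Take $f=\sign(x-\delta/2)$ and $g=\one[x=1]$. Then $\dist(f,g)=2/3$, while $\chow_1(f,g)=O(\delta)$.

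\section{Conclusions and Open Problems}\label{sec:conc}

Dimension-free robustness of Chow parameters holds for every i.i.d.\ law under which degree-$d$ polynomials are square integrable, and for a broad class of high-temperature spin systems. It can fail when coordinates are nearly frozen or when two phases coexist.

Several questions remain. Does robustness hold for the Curie--Weiss model at $\beta=1$? Does it hold for distributions with hard constraints, such as slices of the cube or the hard-core model, where (T3) fails? Finally, for $\alpha$-biased bits and fixed $\eps$ and $d$, what is the true dependence of $\kappa$ on $\alpha$? Theorem~\ref{thm:limits} shows that $1/\kappa$ is at least exponential in $1/\alpha$ once $\eps<\eps_0$.

\end{document}
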